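\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{que}{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\desc}{\operatorname{desc}}

\title{The Upper Bound Conjecture for Separating Reed--Solomon Codes
Fails at Nearly Full Length over Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A question of Silverberg, Staddon and Walker led to the conjecture that a
$(w_1,w_2)$-separating Reed--Solomon code of length $n$ has at most
$q^{\lceil n/(w_1w_2)\rceil}$ codewords. We show that for fixed
$w_1,w_2\ge2$ there is a constant $c$ such that, over a prime field $\F_p$,
this bound fails at every length $c\le n\le p-c\log p$, for most evaluation
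sets. If $w_1=w_2=w$, the counterexamples are also $w$-IPP codes. At the full
length $q-1$ the conjecture remains open in general. There we prove it in
every dimension $k$ such that $k-1$ divides $2(q-1)$ or $2(q+1)$.
\end{abstract}

\section{Introduction}

Let $q$ be a power of a prime $p$ and let $C\subseteq\F_q^n$ be a code. For
$U\subseteq C$, write $\desc U$ for the set of words that agree, in each
coordinate, with at least one member of $U$. Throughout, $w,w_1,w_2\ge2$ are
integers, $N=w_1w_2$, and logarithms are natural.

\begin{defin}
$C$ is $(w_1,w_2)$-separating if $\desc U\cap\desc V=\varnothing$ for all
disjoint $U,V\subseteq C$ with $|U|\le w_1$ and $|V|\le w_2$.
\end{defin}

\begin{defin}
A parent set of a word $z$ is a set $U\subseteq C$ with $|U|\le w$ and
$z\in\desc U$. The code is $w$-IPP if, for each word that has a parent set,
some codeword lies in all of its parent sets.
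\end{defin}

Both properties are used in fingerprinting, and both follow from a large
minimum distance $d$.

\begin{thr}[\cite{stad,coh}]\label{dist}
If $d>n(1-1/w^2)$, then $C$ is $w$-IPP. If $d>n(1-1/N)$, then $C$ is
$(w_1,w_2)$-separating.
\end{thr}

For $S\subseteq\F_q$ with $|S|=n\ge k$, the Reed--Solomon code $RS_k(S)$
consists of the evaluations on $S$ of the polynomials of degree less than $k$.
It has $d=n-k+1$. We call $RS_k(q):=RS_k(\F_q^*)$ the full-length code.
Silverberg, Staddon and Walker \cite{sil} showed that the first condition of
Theorem \ref{dist} is necessary for certain specially chosen sets $S$, and
asked whether it always is.

\begin{que}
Must a $w$-IPP Reed--Solomon code have $d>n(1-1/w^2)$?
\end{que}

For full-length codes, Kim, Sin and Song \cite{kss} call the following
stronger form the Upper Bound Conjecture.

\begin{que}
Must a $(w_1,w_2)$-separating Reed--Solomon code have $N(k-1)<n$, that is, at
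most $q^{\lceil n/N\rceil}$ codewords?
\end{que}

The papers devoted to these questions give positive answers under arithmetic
hypotheses.

\begin{thr}\label{known}
Question 2 has a positive answer for $RS_k(q)$ in each of the following cases:
\begin{enumerate}
\item[(1)] $k-1\mid q-1$ \cite{fer};
\item[(2)] $w_1=w_2$ divides $q$ \cite{mor};
\item[(3)] $k-1\mid q$, and one of the three side conditions of
\cite[Theorem 5]{kss} holds.
\end{enumerate}
\end{thr}

Further cases and weaker general bounds appear in \cite{sk,fu}. In the other
direction, random Reed--Solomon codes whose field is much larger than their
length are known to outperform distance-based bounds for list decoding and
perfect hashing \cite{fks,gst,glstw,lms}. Counterexamples are to be expected
in that range, and we claim no novelty for it. Those arguments do not apply
when $S$ is nearly the whole field.

Our first goal is to answer both questions negatively, over prime fields, for
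all lengths from a constant up to $p-O(\log p)$ (Theorem \ref{main}). Our
second goal is to add new cases to Theorem \ref{known} (Theorem \ref{full}).
The general full-length case, which is the one considered in \cite{kss}, is
not settled here.

The main step shows that almost completely split polynomials in a linear
relation give rise to differential equations of bounded size. The idea of
gaining a harmonic sum from derivatives of high order comes from the theory of
jet differentials of Green--Griffiths and Demailly \cite{gg,dem}, although we
use none of its theorems. We count solutions of differential equations by
Kopparty's method \cite{kop}. Differential equations also drive the recent
list-decoding results of \cite{bcpzz}. Unlike those results, ours depends on
the evaluation set, through the identity $(x^q-x)'=-1$.

\section{Main Results}

\subsection{Separating Reed--Solomon Codes beyond the Conjectured Bound}

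\begin{thr}\label{main}
Let $w_1,w_2\ge2$. There are $\varepsilon,c>0$, depending only on $w_1,w_2$,
with the following property. Suppose
\[
c\le n\le\max\Big\{\frac qc,\ q-c\,\frac qp\log q\Big\},
\]
and put $r=\min\{n,q-n\}$. Then $\varepsilon r\ge N$, and for all but a
fraction at most $\exp(-\varepsilon r)$ of the $n$-subsets $S$ of $\F_q$, the
code $RS_k(S)$ is $(w_1,w_2)$-separating whenever
\[
N(k-1)\le n+\varepsilon r .
\]
If $w_1=w_2=w$, these codes are also $w$-IPP.
\end{thr}

Since $\varepsilon r\ge N$, the dimension $k=\lceil n/N\rceil+1$ is always
allowed. For $q=p$, the range of lengths extends to $p-c\log p$.

We need five lemmas. The degree of a rational function is the degree of its
pole divisor. For a divisor $\DD$, let $\mathcal L(\DD)$ consist of $0$ and
the functions $f$ with $\operatorname{div}f+\DD\ge0$.

\begin{lem}\label{rank}
Let $\phi\in\F_q(x)$ be non-constant and let $\DD\ge0$. Let
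$V\subseteq\mathcal L(\DD)$ be an $\F_q$-subspace whose $\F_q(\phi)$-span $W$
has dimension at most $R$. Then $\dim V\le R(1+\deg\DD/\deg\phi)$.
\end{lem}

\begin{proof}
Let $\Phi$ be the pole divisor of $\phi$, and let $\DD_1$ be any divisor. A
linear relation over $\F_q(\phi)$ among elements $f_i\in\mathcal L(\DD_1)$ can
be written as $\sum c_i(1/\phi)f_i=0$, with polynomials $c_i$ that do not all
vanish at $0$. Then
\[
\sum c_i(0)f_i=\sum\big(c_i(0)-c_i(1/\phi)\big)f_i\in\mathcal L(\DD_1-\Phi),
\]
as the right side shows at the poles of $\phi$ and the left side shows
elsewhere. So $W\cap\mathcal L(\DD_1-\Phi)$ has codimension at most $R$ in
$W\cap\mathcal L(\DD_1)$. Subtracting $\Phi$ from $\DD$ a total of
$1+\lfloor\deg\DD/\deg\phi\rfloor$ times leaves a divisor of negative degree.
\end{proof}

To get bounds that are uniform in $q$, we use an ultraproduct. Let
$q_1,q_2,\dots$ be prime powers whose characteristics tend to infinity, let
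$\mathcal U$ be a non-principal ultrafilter, and put
\[
\F=\prod_\omega\F_{q_\omega}/\mathcal U,\qquad
\K=\prod_\omega\F_{q_\omega}(x)/\mathcal U .
\]
These are fields of characteristic zero, and $d/dx$ acts on $\K$
componentwise. Any finite list of equations and inequations that holds in $\K$
holds in $\mathcal U$-almost every component. The same is true of the linear
independence of finitely many elements over $\F$.

For $u=(u_\omega)\in\K$, define
$H(u)=\lim_{\mathcal U}(\deg u_\omega)/q_\omega$. The degree is subadditive on
sums and products, is unchanged by inversion, and satisfies
$\deg u'\le2\deg u$. Hence the elements with $H(u)<\infty$ form a differential
field. So do the elements with $H(u)=0$, and we denote this second field by
$\K_0$.

Call $u$ \emph{split} if $u=\gamma P/Q$, where $0\ne\gamma\in\K_0$ and the
components of $P$ and $Q$ are polynomials dividing $x^{q_\omega}-x$. Call $u$
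\emph{differentially algebraic} if $u,u',u'',\dots$ are algebraically
dependent over $\F$.

\begin{lem}\label{key}
Let $u_1,\dots,u_b\in\K$ be split and linearly independent over $\K_0$, with
$u_1+\dots+u_b=1$. Then each $u_i$ is differentially algebraic.
\end{lem}

\begin{proof}
Assuming the contrary, we estimate in two incompatible ways the growth of an
algebra generated by derivatives. Write $u_i=\gamma_iP_i/Q_i$ as above, and put
\[
y_i=\frac{u_i'}{u_i},\qquad
\tau=\frac1{x-x^q}=\sum_{a\in\F_q}\frac1{x-a}
\]
in each component. Then $\tau'=-\tau^2$, so
$\tau^{(t)}=(-1)^tt!\,\tau^{t+1}$.

\smallskip
\emph{Step 1: independent derivatives.}
Let $L_j$ be the field generated over $\F$ by $\tau$, the $u_i$, and the
$y_i^{(t)}$ with $t<j$. Then $L_j'\subseteq L_{j+1}$. Suppose that
$(y_i^{(j)})_{i\in I}$ is a transcendence basis of $L_{j+1}/L_j$.
Differentiating minimal polynomials gives
\begin{equation}\label{lin}
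L_{j+1}'\subseteq L_{j+1}+\sum_{i\in I}L_{j+1}\,y_i^{(j+1)},
\end{equation}
and so $L_{j+2}=L_{j+1}(y_i^{(j+1)}:i\in I)$. Thus the transcendence degree of
$L_{j+1}/L_j$ is non-increasing, and it equals some $\rho$ for all $j\ge\ell$.
If $\rho=0$, the lemma holds. Suppose $\rho\ge1$.

Renumber so that $I=\{1,\dots,\rho\}$ serves for $j=\ell$. Put $E=L_{\ell+1}$,
and $z_{i,t}=y_i^{(\ell+t)}$ for $t\ge1$. Repeated use of \eqref{lin} shows
that the $z_{j,t}$ with $j\le\rho$ are algebraically independent over $E$.
It also gives
\[
z_{i,1}=\psi_i+\sum_{j\le\rho}\phi_{ij}z_{j,1}\qquad(\psi_i,\phi_{ij}\in E),
\]
and then, by differentiation,
\begin{equation}\label{top}
z_{i,t}-\sum_{j\le\rho}\phi_{ij}z_{j,t}\in E[z_{j,t'}:j\le\rho,\ t'<t].
\end{equation}
Differentiating $\sum u_iy_i=0$ a total of $\ell+1$ times shows that
$\sum u_iz_{i,1}\in E$. Hence $\sum u_i\phi_{i1}=0$. Since $\phi_{11}=1$ and
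the $u_i$ are independent over $\K_0$, some $\phi:=\phi_{i_01}$ has
$H(\phi)>0$. Note that $H$ is finite on $E$.

\smallskip
\emph{Step 2: a filtered algebra.}
Choose generators $a_1,\dots,a_g$ of the field $E/\F$ that include
$\tau,\tau^2,\dots,\tau^{\ell+2}$ and all $\psi_i,\phi_{ij}$. Expand the
$a_i'$ as in \eqref{lin}, and add to the list the inverse of a common
denominator of the coefficients. The ring $A=\F[a_1,\dots,a_g]$ then satisfies
$A'\subseteq A+\sum_{j\le\rho}Az_{j,1}$.

Let $A_e$ be the $\F$-span of the monomials of degree at most $e$ in the
$a_i$. For some integer $\kappa\ge1$ and all $e$,
\begin{equation}\label{der}
A_e'\subseteq A_{e+\kappa}+\sum_{j\le\rho}A_{e+\kappa}z_{j,1}.
\end{equation}
Also $\dim A_e\sim v_0e^D/D!$, where $v_0>0$ and $D\ge1$ is the transcendence
degree of $E/\F$.

Give each $a_i$ weight $1$ and each $z_{i,t}$ weight $t$. Let $M_K(m)$ be the
$\F$-span of the monomials of weight at most $m$ in $a_1,\dots,a_g$ and the
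$z_{i,t}$ with $i\le b$, $t\le K$. Put
\[
B_K(m)=\dim_\F M_K(m),\qquad D_K=D+\rho K,
\]
and let $R_K(m)$ be the dimension of the $\F(\phi)$-span of $M_K(m)$.

\smallskip
\emph{Step 3: an upper bound.}
Let $\mu$ run over the monomials in the independent variables $z_{j,t}$
$(j\le\rho)$, and let $|\mu|$ be the degree of $\mu$. Put
\[
T(m)=\bigoplus_{\wt\mu\le m}A_{\kappa(|\mu|+m-\wt\mu)}\,\mu .
\]
Then $T(m)T(m_1)\subseteq T(m+m_1)$, and \eqref{der} gives
$T(m)'\subseteq T(m+1)$. All $a_i$ and $z_{i,1}$ lie in $T(1)$. Therefore
$z_{i,t}\in T(t)$ and $M_K(m)\subseteq T(m)$. By \eqref{top}, only variables
with $t\le K$ occur in $M_K(m)$.

Write the exponent of $z_{j,t}$ in $\mu$ as $mX_{j,t}/t$, and put
$X_0=1-\sum X_{j,t}$. For fixed $K\ge1$ and $m\to\infty$, a Riemann sum gives
\[
B_K(m)\le(1+o(1))\,\frac{v_0\kappa^Dm^{D_K}}{D!\,K!^\rho}
\int\Big(X_0+\sum_{j\le\rho,\ t\le K}\frac{X_{j,t}}t\Big)^DdX,
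\]
where the integral is over the simplex $X_{j,t}\ge0$, $X_0\ge0$. The $D$th
power of each of the coordinates $X_0,X_{j,t}$ has integral $D!/D_K!$.
Minkowski's inequality now yields
\begin{equation}\label{upper}
v_K:=\lim_{m\to\infty}\frac{D_K!\,K!^\rho}{m^{D_K}}B_K(m)
\le v_0\kappa^D\Big(1+\rho\sum_{t\le K}\frac1t\Big)^D .
\end{equation}
The limit exists because $B_K$ is non-decreasing and, being the Hilbert
function of the finitely generated graded algebra $\bigoplus_mM_K(m)$, is
eventually a quasi-polynomial.

\smallskip
\emph{Step 4: many elements have few poles.}
We claim that there is $\theta>0$, independent of $K$, such that $v_K>0$
implies
\begin{equation}\label{R}
R_K(m)\ge(\theta-o(1))\frac{D_K}{m}B_K(m)\qquad(m\to\infty).
\end{equation}
Fix $\lambda>0$ with $3^bg\exp(-\lambda)<1/2$, and put
$J=\lceil\lambda m/D_K\rceil$. Then
\[
\frac{B_K(m-J)}{B_K(m)}\longrightarrow
\max\{0,1-\lambda/D_K\}^{D_K}\le\exp(-\lambda).
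\]
For $\nu\in\{-1,0,1\}^b$, put $z^\nu_{i,t}=(y_i-\nu_i\tau)^{(\ell+t)}$. Since
$\ell+t+1\le(\ell+2)t$, we have $\tau^{(\ell+t)}\in A_t$. So $M_K(m)$ is also
spanned by the monomials of weight at most $m$ in the $a_i$ and the
$z^\nu_{i,t}$. Let $M^\nu$ be the span of those in which every $a_i$ has
exponent less than $J$. Then
\[
M_K(m)=M^\nu+\sum_{i\le g}a_i^JM_K(m-J).
\]
Hence $M^*=\bigcap_\nu M^\nu$ has dimension at least $B_K(m)/2$ for large $m$.

Fix such an $m$ and a basis of $M^*$. Each basis element has an expression in
each $M^\nu$, and these finitely many identities hold in almost every
component. Work in such a component. Let $\mathfrak A$ be the sum of the pole
divisors of the $a_i$. Let $\mathfrak X$ be the sum of the places that are
zeros or poles of some $\gamma_i$.

At a place $x=a$ with $a\in\F_q$, use the expression with
$\nu_i=\operatorname{ord}_a(P_i/Q_i)$. At every other place, including
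infinity, use $\nu=0$. With this choice, $y_i-\nu_i\tau$ is regular at the
place unless the place lies in $\mathfrak X$, and then it has at most a simple
pole. Accordingly $z^\nu_{i,t}$ is regular in the first case, and has a pole
of order at most $(\ell+2)t$ in the second. So the basis lies in
\[
\mathcal L\big(J\mathfrak A+(\ell+2)m\,\mathfrak X\big).
\]
Along $\mathcal U$ we have $(\deg\mathfrak X)/q\to0$ and
$(\deg\mathfrak A)/q\to H_0:=\sum H(a_i)$, where $0<H_0<\infty$. Apply Lemma
\ref{rank} in almost every component and take the limit, with $m$ still fixed.
This gives
\[
\tfrac12B_K(m)\le R_K(m)\big(1+JH_0/H(\phi)\big).
\]
Thus \eqref{R} holds with $\theta=H(\phi)/(2\lambda H_0)$.

\smallskip
\emph{Step 5: a lower bound.}
Let $V\subseteq\K$ be a finite-dimensional $\F$-space whose $\F(\phi)$-span
has dimension $R$, and put $V_e=V+\phi V+\dots+\phi^eV$. If $V_1=V\oplus Y$,
then $V_e=V+Y+\dots+\phi^{e-1}Y$. Since $\phi$ is transcendental over $\F$, we
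get $(e+1)R\le\dim V_e\le\dim V+e\dim Y$ for all $e$. Hence $\dim Y\ge R$.
Applying this to $V,V_1,V_2,\dots$ in turn gives
\begin{equation}\label{grow}
\dim V_e\ge\dim V+eR.
\end{equation}

For $K\ge1$, regard the elements of $M_K(m)$ as polynomials in
$z_{1,K},\dots,z_{\rho,K}$. Order the monomials lexicographically, with
$z_{1,K}$ largest. Take $\alpha\in\mathbb Z_{\ge0}^\rho$, $0\le e\le\alpha_1$
and $0\ne f\in M_{K-1}(m-K|\alpha|)$. By \eqref{top}, the element
\[
f\,z_{i_0,K}^{\,e}\,z_{1,K}^{\alpha_1-e}\,z_{2,K}^{\alpha_2}\cdots
z_{\rho,K}^{\alpha_\rho}\in M_K(m)
\]
has leading exponent $\alpha$ and leading coefficient $\phi^ef$. The dimension
of $M_K(m)$ is the sum over $\alpha$ of the dimensions of its spaces of
leading coefficients. So \eqref{grow} gives
\[
B_K(m)\ge\sum_{K|\alpha|\le m}
\Big(B_{K-1}(m-K|\alpha|)+\alpha_1R_{K-1}(m-K|\alpha|)\Big).
\]
For $h=D_{K-1}$, Riemann sums give
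\[
\sum_\alpha\frac{(m-K|\alpha|)^h}{h!}\sim\frac{m^{D_K}}{K^\rho D_K!},\qquad
\sum_\alpha\alpha_1\frac{(m-K|\alpha|)^{h-1}}{(h-1)!}
\sim\frac{m^{D_K}}{K^{\rho+1}D_K!}.
\]
If $v_{K-1}>0$, these estimates and \eqref{R} show that
$v_K\ge(1+\theta/K)v_{K-1}$. By induction,
$v_K\ge v_0\prod_{t\le K}(1+\theta/t)$, which has order $K^\theta$. But
\eqref{upper} gives $v_K=O((\log K)^D)$. This contradiction shows that
$\rho=0$.
\end{proof}

We return to a single finite field. Call $u\in\F_q(x)$ \emph{$\Delta$-simple}
if $P(u,u',\dots,u^{(\Delta)})=0$ for some non-zero
$P\in\F_q[Y_0,\dots,Y_\Delta]$ of total degree at most $\Delta$.

\begin{lem}\label{four}
For each $\sigma\in(0,1)$ there is a positive integer $\Delta$ with the
following property. Let $p>\Delta$, and let $h_1,\dots,h_4\in\F_q[x]$ be
non-zero with sum zero. Suppose that each $h_i$ has at least
$\max\{\sigma q,\ \deg h_i-q/\Delta\}$ distinct roots in $\F_q$ at which the
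other three do not vanish. Then there is $\gamma\in\F_q(x)$ of degree at most
$\sigma q/2$ such that $\gamma h_1/h_2$ and $(1-\gamma)h_1/h_3$ are both
$\Delta$-simple.
\end{lem}

\begin{proof}
Otherwise, take a counterexample for each $\Delta=1,2,\dots$ and form the
ultraproduct. For $i\ne j$, the ratio $h_i/h_j$ is split and
$H(h_i/h_j)\ge\sigma$. So any two of the $h_i$ are independent over $\K_0$. It
suffices to find $\gamma\in\K_0$ for which both functions are differentially
algebraic, because almost every component then satisfies the conclusion.

If $h_1,h_3,h_4$ are independent over $\K_0$, apply Lemma \ref{key} to
$-h_1/h_2-h_3/h_2-h_4/h_2=1$ and take $\gamma=1$.

Otherwise $\sum c_ih_i=0$ with $c_1,\dots,c_4\in\K_0$ not all equal. For each
$j$ we then have a non-trivial relation $\sum_{i\ne j}(c_i-c_j)h_i=0$. All
three of its coefficients must be non-zero, so the $c_i$ are distinct. Divide
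the relation for $j=3$ by $-(c_2-c_3)h_2$, and the relation for $j=2$ by
$-(c_3-c_2)h_3$. Lemma \ref{key}, with $b=2$, shows that
\[
\frac{c_1-c_3}{c_2-c_3}\cdot\frac{h_1}{h_2}\qquad\text{and}\qquad
\frac{c_1-c_2}{c_3-c_2}\cdot\frac{h_1}{h_3}
\]
are differentially algebraic. The two coefficients have sum $1$, and we take
$\gamma$ to be the first.
\end{proof}

The next count uses the power series method of \cite{kop}.

\begin{lem}\label{count}
For each $\Delta$ there is a constant $C_\Delta$ such that, for $p>\Delta$, at
most $q^{C_\Delta q/p}$ functions in $\F_q(x)$ of degree at most $3q$ are
$\Delta$-simple.
\end{lem}

\begin{proof}
Given such a function $u$, choose $P$ of least total degree, and let $Y_j$ be
the last variable that occurs in it. Since $p>\Delta$, the polynomial
$\partial P/\partial Y_j$ is non-zero. By minimality,
$G=(\partial P/\partial Y_j)(u,u',\dots)$ is non-zero too. As
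$\deg G=O_\Delta(q)$, some point $a$, in an extension of $\F_q$ of degree
$O_\Delta(1)$, is neither a pole of $u$ nor a zero of $G$.

Expand $u=\sum c_i(x-a)^i$. For $i>j$, the coefficient of $(x-a)^{i-j}$ in
$P(u,u',\dots)$ is
\[
G(a)\,i(i-1)\cdots(i-j+1)\,c_i+(\text{a polynomial in }c_0,\dots,c_{i-1}),
\]
and $G(a)$ depends only on $P$ and $c_0,\dots,c_j$. So $c_i$ is determined by
$P$ and the earlier coefficients, unless $i\bmod p\in\{0,\dots,\Delta\}$. Two
functions of degree at most $3q$ with the same $c_0,\dots,c_{6q}$ are equal.
Thus $u$ is determined by $P$, $a$ and $O_\Delta(q/p)$ coefficients, and each
of these can be chosen in $q^{O_\Delta(1)}$ ways.
\end{proof}

\begin{lem}\label{ipp}
Suppose that distinct words of $C$ agree in at most $s$ positions, and that
$n>(w^2-1)s$. If $C$ is $(w,w)$-separating, then it is $w$-IPP.
\end{lem}

\begin{proof}
Suppose that $z$ has parent sets, but that no codeword lies in all of them.
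Let $I_u$ be the set of positions where the codeword $u$ agrees with $z$.
Every $u$ lies outside some parent set, so $|I_u|\le ws$.

Choose a parent set $U$, a word $u\in U$, and a parent set $V$ with
$u\notin V$. By separation there is $v\in U\cap V$. At each position of
$I_u\setminus I_v$, the word $u$ agrees with a member of $V\setminus\{v\}$.
Therefore
\[
n\le|I_u\setminus I_v|+\sum_{y\in U\setminus\{u\}}|I_y|
\le(w-1)s+(w-1)ws=(w^2-1)s,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\delta=(40N)^{-5}$ and $\sigma=\delta/(2N)$. Take $\Delta$ from Lemma
\ref{four}, and put $\varepsilon=\min\{\sigma^2/16,1/\Delta\}$. Choose $c$ so
that
\[
c\ge\max\{1/\delta,\ 32C_\Delta/\sigma^2\},\qquad
c\log2>\max\{\Delta,\ N/\varepsilon\}.
\]
The range of $n$ gives $r\ge c\log2$, so $\varepsilon r\ge N$. Put
$s=\lfloor(n+\varepsilon r)/N\rfloor$. Then
\[
(N-1)s<n\le Ns\le n+\varepsilon r .
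\]
The IPP assertion will therefore follow from Lemma \ref{ipp}. Separation
passes to subcodes, so it is enough to treat $k=s+1$.

Call $S$ \emph{bad} if $RS_{s+1}(S)$ is not $(w_1,w_2)$-separating. For bad
$S$ there are polynomials $f_1,\dots,f_{w_1},g_1,\dots,g_{w_2}$ of degree at
most $s$ such that the $N$ differences $f_i-g_j$ are non-zero and their roots
cover $S$.

\smallskip
\emph{Case 1: $n\le\delta q$.}
Here a direct count, in the spirit of \cite{fks,gst}, is enough. We may assume
$f_1=0$. The tuple of polynomials then lies in a vector space of dimension
\[
(w_1+w_2-1)(s+1)\le\tfrac34N(s+1)\le\tfrac34(1+2\varepsilon)n\le\tfrac45n .
\]
Consider on this space the $Nq$ linear forms $(f_i-g_j)(a)$, $a\in\F_q$. The
set of forms that vanish at a given tuple is determined by a maximal
independent subset of it. So there are at most
$\sum_{i\le4n/5}\binom{Nq}{i}\le(5\mathrm eNq/(4n))^{4n/5}$ possibilities for
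the union of the root sets. Each union has at most $Ns\le2n$ elements, and
hence at most $4^n$ subsets. Since $\binom qn\ge(q/n)^n$, the fraction of bad
sets is at most
\[
(5\mathrm eN\delta^{1/5})^n=(\mathrm e/8)^n\le\exp(-\varepsilon r).
\]

\emph{Case 2: $n>\delta q$.}
Now $n>q/c$, so $q-n\ge c(q/p)\log q$. In particular $p\ge c\log q>\Delta$.
Let $S$ be bad. Each of the $N$ differences has at least
\[
n-(N-1)s\ge s-\varepsilon r\ge\max\{\sigma q,\ s-q/\Delta\}
\]
roots in $S$ at which no other difference vanishes. Thus Lemma \ref{four}
applies to
\[
h_1=f_1-g_1,\quad h_2=g_1-f_2,\quad h_3=f_2-g_2,\quad h_4=g_2-f_1 .
\]
It gives $\Delta$-simple functions $u=\gamma h_1/h_2$ and
$\tilde u=(1-\gamma)h_1/h_3$ of degree at most $3q$. Let $Z$ be the set of
points of $\F_q$ where both are regular and vanish.

The set $Z$ contains every root of $h_1$ in $\F_q$ that is neither a root of
$h_2h_3$ nor a pole of $\gamma$. So $|Z|\ge\sigma q/2$. On the other hand,
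$h_1=uh_2+\tilde uh_3$, so every point of $Z$ is a root of $h_1$. As $h_1$ has
at most $\varepsilon r$ roots outside $S$,
\begin{equation}\label{miss}
|Z\setminus S|\le\varepsilon r\le\sigma(q-n)/4 .
\end{equation}

By Lemma \ref{count}, $Z$ belongs to a family that does not depend on $S$ and
has at most $q^{2C_\Delta q/p}\le\exp(\sigma^2(q-n)/16)$ members. Fix a member
$Z$ with $|Z|\ge\sigma q/2$, and choose $S$ uniformly at random. Hoeffding's
inequality for sampling without replacement \cite{hoe} says that
$|Z\setminus S|$ falls at least $t(q-n)$ below its mean with probability at
most $\exp(-2t^2(q-n))$. The mean is at least $\sigma(q-n)/2$, so \eqref{miss}
has probability at most $\exp(-\sigma^2(q-n)/8)$. By the union bound, the
fraction of bad sets is at most
$\exp(-\sigma^2(q-n)/16)\le\exp(-\varepsilon r)$.
\end{proof}

\subsection{New Cases of the Optimal Bound at Full Length}

The constructions in \cite{kss,sk} take one of the two coalitions to consist
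of constants. Dropping this restriction gives an extension of
Theorem \ref{known}(1).

\begin{thr}\label{full}
Let $2\le k\le q-1$, and suppose that $k-1$ divides $2(q-1)$ or $2(q+1)$. If
$RS_k(q)$ is $(w_1,w_2)$-separating, then $N(k-1)<q-1$.
\end{thr}

\begin{proof}
Put $s=k-1$ and assume $Ns\ge q-1$. By Theorem \ref{known}(1), we may assume
$s\nmid q-1$. We construct $f_i,g_j\in\F_q[x]$ of degree at most $s$, for
$0\le i<w_1$ and $0\le j<w_2$, whose differences are non-zero and have roots
covering $\F_q^*$. Note that the numbers
\begin{equation}\label{exps}
2w_2i+j+1,\qquad 2w_2i-j
\end{equation}
together run through $2N$ consecutive integers.

\smallskip
\emph{Case 1: $s\mid2(q-1)$.}
Then $s=2t$ with $t\mid q-1$. Let $\zeta\in\F_q^*$ have order
$(q-1)/t\le2N$. Put $\alpha_i=\zeta^{2w_2i}$ and
\[
f_i=\alpha_i^{-1}x^{2t}+\alpha_i\zeta,\qquad g_j=(\zeta^{j+1}+\zeta^{-j})x^t .
\]
Then
$f_i-g_j=\alpha_i^{-1}(x^t-\alpha_i\zeta^{j+1})(x^t-\alpha_i\zeta^{-j})$.
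Since $x^t$ maps $\F_q^*$ into $\langle\zeta\rangle$, the covering follows
from \eqref{exps}.

\smallskip
In the remaining cases $s\mid2(q+1)$ and $s\nmid2(q-1)$. Then $s\ge3$, and $s$
divides neither $q-1$ nor $q$. Hence $Ns\ge q+1$. Let a bar denote conjugation
in $\F_{q^2}/\F_q$. Choose $\omega\in\F_{q^2}\setminus\F_q$ and an element
$\xi\in\F_{q^2}^*$ of order $q+1$. For $t\mid q+1$, put
\[
A=(x-\omega)^t,\qquad\bar A=(x-\bar\omega)^t,\qquad\zeta=\xi^t .
\]
The function $A/\bar A$ maps $\F_q$ into $\langle\zeta\rangle$.

\smallskip
\emph{Case 2: $s\mid q+1$.}
Take $t=s$, so that $\zeta$ has order at most $N$. Put $\alpha_i=\xi\zeta^i$
and $\beta_j=\xi^{-1}\zeta^{w_1j}$. Since $t\ge3$, we have
$\alpha_i\ne\beta_j$. The polynomials
\[
f_i=\alpha_iA+\alpha_i^{-1}\bar A,\qquad g_j=\beta_jA+\beta_j^{-1}\bar A
\]
have coefficients in $\F_q$, and
$f_i-g_j=(\alpha_i-\beta_j)(A-\zeta^{-i-w_1j}\bar A)$. The roots of these
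differences cover $\F_q$.

\smallskip
\emph{Case 3: $s=2t$ with $t\mid q+1$.}
Now $\zeta$ has order at most $2N$. Choose $\eta\in\F_{q^2}^*$ with
$\eta/\bar\eta=\zeta$. Put $\alpha_i=\eta\zeta^{2w_2i}$, $\beta_j=\eta\zeta^j$
and
\[
f_i=\bar\alpha_iA^2+\alpha_i\bar A^2,\qquad g_j=(\beta_j+\bar\beta_j)A\bar A .
\]
These polynomials have coefficients in $\F_q$, and
\[
f_i-g_j=\bar\alpha_i(A-\zeta^{2w_2i+j+1}\bar A)(A-\zeta^{2w_2i-j}\bar A).
\]
The covering again follows from \eqref{exps}.
\end{proof}

\begin{cor}\label{plus}
If $N\mid q+1$, then every $(w_1,w_2)$-separating code $RS_k(q)$ has
$N(k-1)<q-1$.
\end{cor}

\begin{proof}
Since $N\ge4$, the least $s$ with $Ns\ge q-1$ is $(q+1)/N$. A counterexample
would have $RS_{s+1}(q)$ as a separating subcode, contrary to
Theorem \ref{full}.
\end{proof}

\begin{cor}\label{two}
For every $q$, every $(2,2)$-separating code $RS_k(q)$ has $4(k-1)<q-1$.
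\end{cor}

\begin{proof}
For $q\equiv3\pmod4$, use Corollary \ref{plus}. For $q\equiv1\pmod4$, apply
Theorem \ref{known}(1) to the subcode of dimension $(q-1)/4+1$ of a supposed
counterexample. For even $q$, use Theorem \ref{known}(2).
\end{proof}

The case $q=11$ of Corollary \ref{two} was obtained in \cite[Lemma 1]{fu}.

\section{Conclusion and Further Works}

Over a large prime field, deleting $c\log p$ random evaluation points is
enough to produce separating and IPP Reed--Solomon codes above the conjectured
bound. Some deletion is necessary: for $w_1=w_2=2$, the bound holds at length
$p-1$ by Corollary \ref{two}. We do not know whether a bounded number of
deleted points suffices.

The constants in Theorem \ref{main} come from a compactness argument and are
not explicit. In fixed small characteristic, the theorem covers only lengths
up to $q/c$. Finally, Questions 1 and 2 remain open at full length for general
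$w_1,w_2$. Lemma \ref{four} still applies there in large characteristic, so a
classification of the functions it produces would be a natural next step.

\end{document}
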